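# List Update with Arrival-Time Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Lewkowicz and Suriyanarayana gave a learning-augmented algorithm for List Update that pays at most $1+\epsilon$ times the optimum when its prediction is correct. Their oracle predicts a solution, namely the order of the list. We ask whether it can be replaced by the standard oracle of caching, which predicts only when each element will be requested again.

It cannot. Even with error-free next-arrival times, every randomized algorithm for $n$ elements has competitive ratio at least $13/12-O(1/n)$. More generally, suppose that the next $k$ arrival times of every element are given without error. For all $n\ge 32$ and $k\ge1$, we prove that the optimal competitive ratio, with additive constants allowed and unrestricted running time, is
$$1+\Theta\left(\frac{1}{\log(2+k/n)+k/n^2}\right),$$
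for both deterministic and randomized algorithms. For small $\epsilon$ and sufficiently long lists, ratio $1+\epsilon$ therefore takes $n\cdot2^{\Theta(1/\epsilon)}$ predicted arrivals per element.

## Introduction

In the **List Update** problem, $n$ elements are stored in a list and are requested one at a time. A request to the element in position $i$ costs $i$, and that element may then be moved forward at no charge. Any other exchange of two neighbors is a paid swap, which costs 1 and is allowed at any time. Move to Front (MTF) is 2-competitive (Sleator and Tarjan 1985), and on long lists no randomized algorithm beats $3/2$ (Teia 1993).

Azar, Lewkowicz, and Suriyanarayana (2025) pass this barrier with an oracle $PRED$ that proposes a list at every step. Their algorithm is $(1+\epsilon)$-smooth, meaning that its expected cost is at most $1+\epsilon$ times that of $PRED$. It is also $O(1/\epsilon^2)$-competitive if $PRED$ makes no paid swaps, and $O(1/\epsilon^4)$-competitive if $PRED$ makes at most $OPT$ of them. Thus an optimal prediction yields ratio $1+\epsilon$.

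### Predicting requests instead of lists

This guarantee leaves much of the work to the oracle, since optimal lists are NP-hard to compute even when the whole input is known (Ambühl 2000). It would be a substantial improvement to obtain ratio $1+\epsilon$ from an oracle that predicts only observable events.

Caching suggests a candidate: the time at which each element is next requested (Lykouris and Vassilvitskii 2021). This is one number per request, its training labels can be read from a log, and in caching it determines an optimal solution. It also suffices to serve a list of two elements optimally. We study this oracle on long lists, together with its extension to several arrivals.

### The oracle and the measure

Let $\sigma=r_1,\dots,r_T$ be the input, where $r_t$ arrives at time $t$.

**Definition 0.1.** When $r_t$ arrives, the *$k$-arrival oracle* reports, for every element, the first $k$ times after $t$ at which it is requested (all such times, if there are fewer than $k$).

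**Definition 0.2.** An algorithm is *$c$-competitive* if $\mathbb E[ALG(\sigma)]\le c\cdot OPT(\sigma)+b$ for every $\sigma$, where $b$ is independent of $\sigma$. We write $c_{\rm det}(n,k)$ and $c_{\rm rand}(n,k)$ for the infimum of such $c$ over deterministic and randomized algorithms with the $k$-arrival oracle.

The oracle is error-free unless stated otherwise. Running time is unrestricted, and logarithms are binary.

### Our Results

- **Next arrivals do not suffice.** We have $c_{\rm rand}(n,1)\ge 13/12-O(1/n)$ (Theorem 0.11).
- **A lower bound for every $k$.** For $n\ge32$, we have $c_{\rm rand}(n,k)\ge1+\Omega\big(1/(\log(2+k/n)+k/n^2)\big)$ (Theorem 0.12). This is our main result.
- **A matching algorithm.** A deterministic algorithm attains this bound up to the constant in the $\Omega$ (Theorem 0.5). It can be made 2-competitive under arbitrary prediction errors (Corollary 0.9).

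Consequently, for $n\ge32$ and sufficiently small $\epsilon$, the number of arrivals per element needed for ratio $1+\epsilon$ is
$$\min\{\,n\cdot 2^{\Theta(1/\epsilon)},\ \Theta(n^2/\epsilon)\,\}.$$
With $O(n)$ arrivals per element, the ratio stays bounded away from 1. With $n^2\log n$ arrivals it is still $1+\Omega(1/\log n)$, even if the entire future of all but two elements is known.

A list predictor that is computed online from these arrival times is itself an algorithm in our model. So the lower bounds also apply to its worst-case relative error $\delta=(PRED-OPT)/OPT$, the quantity that enters the guarantee of Azar, Lewkowicz, and Suriyanarayana.

The logarithm comes from the following construction. Two blocks of elements that are requested alternately store a bit, because both of their orders are equally cheap. Exchanging two adjacent block requests makes one such bit imply another. We use these implications to copy a bit from blocks of size $m$ to blocks of size $m/2$ four times, and then recurse. Every level costs $O(n^2)$ to serve, and breaking the copies at any level costs $\Omega(n^2)$. A few elements at the bottom level then dictate the order of a constant fraction of the list, and their future is cheap to hide.

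### Previous Work

Without predictions, randomization achieves ratio 1.6 (Albers, von Stengel, and Werchner 1995). The closest work on list update with knowledge of future requests is by Albers (1998). She studied lookahead over a contiguous part of the input, proving lower bounds for deterministic algorithms and upper bounds against static lists. Our oracle also reveals isolated requests arbitrarily far ahead, and our bounds concern the dynamic optimum. Boyar et al. (2017) bound the number of advice bits needed when the advice may be designed freely. We know of no earlier bounds specific to list update with arrival-time predictions.

For weighted paging, Jiang, Panigrahi, and Sun (2020) and Antoniadis et al. (2020) showed that next-arrival times do not overcome the classical lower bounds. Chawla and Christou (2026) prove a constant lower bound in a stochastic version of that problem.

We use several known tools. Splitting the cost among pairs goes back to Bentley and McGeoch (1985), and replacing free moves by paid swaps to Reingold and Westbrook (1996). Ambühl, Gärtner, and von Stengel (2001) exploit the fact that the best orders for individual pairs need not form a list. Blocks, random representatives, and the encoding of choices by ties in pair costs come from the NP-hardness proof of Ambühl (2000; 2017). Repeating requests to defeat lookahead is standard (Ben-David and Borodin 1994), and Jiang, Panigrahi, and Sun use repetitions to honor predicted times. Our algorithm chooses a scale by averaging, in the spirit of Hochbaum and Maass (1985).

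## The Algorithm

### Schedules and Pairs

The notation of this subsection is also used for the lower bounds. A *schedule* for $\sigma$ is a sequence of lists $L_0,\dots,L_T$. Its cost is
$$\sum_{t=1}^T\big(d(L_{t-1},L_t)+\mathrm{pos}_{L_t}(r_t)\big),$$
where $d$ counts the pairs ordered differently in two lists. A schedule can be executed at this cost using paid swaps. Conversely, every algorithm yields a schedule of no greater cost: let $L_t$ be its list just after the free move at time $t$. Indeed, an access at position $i$ followed by a free move to position $j$ costs the same as $i-j$ swaps followed by an access at position $j$.

A pair of elements pays for a *swap* whenever its order changes. It pays for a *miss* whenever one member is requested while the other is ahead. Each payment is 1, and the cost of a schedule is $T$ plus the costs of all pairs.

**Observation 0.3.** *If $e$ is requested at time $t$ and $f\neq e$ at time $t'>t$, then $\{e,f\}$ pays for a miss at one of these requests or for a swap between them.*

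Let $\mathrm{opt}(\sigma)$ be the minimum cost of a schedule whose initial list may be chosen freely. Then
$$|\sigma|\le \mathrm{opt}(\sigma)\le OPT(\sigma)\le \mathrm{opt}(\sigma)+n^2/2,\qquad \mathrm{opt}(\sigma)+\mathrm{opt}(\sigma')\le \mathrm{opt}(\sigma\sigma').$$

**Definition 0.4.** An algorithm for $n$ elements is *$\rho$-good* if, from every initial list and on every $\sigma$, it pays at most $(1+\rho)\,\mathrm{opt}(\sigma)+n^2$.

MTF pays at most twice the cost of any schedule with the same initial list (Sleator and Tarjan 1985), so it is 1-good.

A second simple algorithm, BATCH, divides the input into phases of $k$ requests. The oracle reveals a phase $\varphi$ at its first request, and BATCH serves it at cost at most $\mathrm{opt}(\varphi)+n^2/2$. A complete phase has $\mathrm{opt}(\varphi)\ge k$, so BATCH is $n^2/(2k)$-good.

### The Recursive Algorithm

Fix $k$. We define an algorithm $ALG_n$ for every $n$ with $\lambda=\log(k/n)\ge20$. If $n<2^{\lambda/2}$, then $ALG_n$ is BATCH.

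Otherwise, let $J=\lfloor\lambda/4\rfloor\ge\lambda/5$. A *scale* is a power of two in $[n2^{-\lambda/2},\,n2^{-\lambda/4}]$. There are at least $J$ scales, and each is an integer between 1 and $n/32$.

Divide time into phases of length $Jn^2$. An element is *heavy* in a phase if it has at least $k$ requests there, and *light* otherwise. At the first request of the phase, the oracle reveals the set $H$ of heavy elements and all requests of the phase to light elements. For every scale $s$,
$$|H|\le Jn^2/k=Jn2^{-\lambda}\le n2^{-\lambda/2}\le s .$$

Given $s$, cut the phase into intervals $I_1,\dots,I_{N_s}$. A new interval begins at each request that would bring an $(s+1)$-st distinct light element into the current one. Let $R_j$ be the set of light elements requested at least twice in $I_j$, and let $K_j=H\cup R_j$. Requests in $I_j$ to $K_j$ are *inner*, and they form a sequence $\sigma_j$. The other requests are *outer*. We have $|K_j|\le2s$, and each interval contains at most $s$ outer requests.

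A *plan* assigns a list $\Lambda_t$ of the light elements to each time $t$ of the phase. For $t\in I_j$, this list must begin with $R_j$, sorted by name. The plan pays the distances between consecutive lists, and $\mathrm{pos}_{\Lambda_t}(r_t)$ for each outer request. The intervals and the cost of every plan are known when the phase begins.

---

**Algorithm 1** One phase of $ALG_n$

1. Choose a scale $s$ minimizing $(N_s-1)s^2$, and a cheapest plan for it.
2. Rearrange the list into $H$, sorted by name, followed by the first list of the plan.
3. **For** each interval $I_j$:
   - 3.1. Serve $\sigma_j$ by a fresh copy of $ALG_{|K_j|}$ acting on the first $|K_j|$ positions. Meanwhile, keep the remaining elements in the order of the plan, and serve outer requests where they stand.
   - 3.2. At the end of $I_j$, restore the order that $K_j$ had at its start. If another interval follows, move to $H$ followed by the next list of the plan.

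---

No copy is needed if $K_j$ is empty. A copy receives its own $k$-arrival oracle: we discard reported times beyond $I_j$ and renumber the rest, skipping the known outer requests. If the input ends during a phase, the algorithm stops.

### Competitive Analysis

This subsection proves the following upper bound.

**Theorem 0.5.** *If $\lambda=\log(k/n)\ge20$, then $ALG_n$ is $(4350/\lambda)$-good. Consequently, for all $n,k\ge1$,*
$$c_{\rm det}(n,k)\le 1+O\left(\frac1{\log(2+k/n)+k/n^2}\right).$$

Consider a phase of Algorithm 1 with request sequence $\varphi$. We first show that a loss of order $s^2$ per interval is affordable.

**Lemma 0.6.** *The chosen scale satisfies $(N_s-1)s^2\le16\,\mathrm{opt}(\varphi)/J$.*

*Proof.* Run MTF on $\varphi$ from the initial list of an optimal schedule, and let $z_t$ be its cost at time $t$. Then $\sum_t z_t\le2\,\mathrm{opt}(\varphi)$.

For any scale $s$, every interval but the last contains $s$ distinct light elements. The first request in the interval to the $i$-th of them costs MTF at least $i$. So at least $s/2$ requests of the interval have $z_t>s/2$, which gives $(N_s-1)s^2\le 2s\cdot|\{t:s<2z_t\}|$. Since scales are powers of two,
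$$\sum_s(N_s-1)s^2\le\sum_t\sum_{s<2z_t}2s\le8\sum_tz_t\le16\,\mathrm{opt}(\varphi).$$
The sum on the left has at least $J$ terms. □

Next we bound the loss from treating inner and outer requests separately.

**Lemma 0.7.** *We have $\sum_j\mathrm{opt}(\sigma_j)\le\mathrm{opt}(\varphi)$. Moreover, the cost $P$ of the chosen plan satisfies*
$$P+\sum_j\mathrm{opt}(\sigma_j)\le\mathrm{opt}(\varphi)+\tfrac32N_ss^2.$$

*Proof.* Let $(L_t)$ be an optimal schedule for $\varphi$, kept constant after the last request if the input ends early. During $I_j$, it pays one unit per inner request and the costs of the pairs inside $K_j$. These payments total at least $\mathrm{opt}(\sigma_j)$, which proves the first claim. We charge a plan to the remaining payments.

Let $L'_t$ be $L_t$ without the heavy elements. For $t\in I_j$, obtain $\Lambda_t$ from $L'_t$ by moving $R_j$ to the front and sorting it by name. If $I_j=\{u+1,\dots,v\}$, consider the walk
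$$L'_u,\ \Lambda_{u+1},\dots,\Lambda_v,\ L'_v,$$
which pays for its swaps and for outer requests. By the triangle inequality, these walks together cost at least as much as the plan $(\Lambda_t)$. The walk and the schedule both pay one unit per outer request. We compare their pair costs during $I_j$.

- *Neither element is in $R_j$.* The two costs are equal.
- *One element $e$ is in $R_j$, and the other, $f$, is not requested in $I_j$.* The walk pays 1 for each of $L_u,L_v$ in which $f$ is ahead. If $f$ is ahead in $L_u$, the schedule pays by the first request to $e$. If $f$ is ahead in $L_v$, the schedule pays for a miss at the last request to $e$ or for a later swap. These payments are distinct, since $e$ is requested at least twice.
- *One element is in $R_j$, and the other is requested in $I_j$.* The walk pays for at most two swaps and one miss. There are at most $s^2/2$ such pairs.

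Summing over the intervals proves the second claim. □

**Lemma 0.8.** *If all recursive copies are $\rho'$-good, then the phase costs at most $(1+\rho'+144/J)\,\mathrm{opt}(\varphi)+n^2$.*

*Proof.* Line 2 costs at most $n^2/2$. Beyond the cost of the plan, interval $I_j$ costs at most $(1+\rho')\mathrm{opt}(\sigma_j)+4s^2$ for the copy, $2s^2$ for restoring $K_j$, and $s|H|\le s^2$ for passing $H$ on outer requests. By Lemma 0.7, the total is at most
$$(1+\rho')\,\mathrm{opt}(\varphi)+9N_ss^2+n^2/2 .$$
Now apply Lemma 0.6 and $9s^2\le n^2/2$. □

*Proof of Theorem 0.5.* We use induction on $n$. If $n<2^{\lambda/2}$, then $n^2/(2k)\le2^{-\lambda/2}\le4350/\lambda$, so BATCH suffices.

Otherwise, each copy has $n'\le 2s\le 2n2^{-\lambda/4}<n$ elements, and $\log(k/n')\ge5\lambda/4-1\ge6\lambda/5$. By induction we may take $\rho'=3625/\lambda$. A complete phase has $n^2\le\mathrm{opt}(\varphi)/J$, so by Lemma 0.8 it costs at most
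$$(1+3625/\lambda+145/J)\,\mathrm{opt}(\varphi)\le(1+4350/\lambda)\,\mathrm{opt}(\varphi).$$
An incomplete last phase obeys the same bound with an additional $n^2$. Summing over phases completes the induction.

For the second statement, use whichever of MTF, BATCH and (when $\lambda\ge20$) $ALG_n$ has the best guarantee. □

**Corollary 0.9.** *The bound on $c_{\rm det}(n,k)$ in Theorem 0.5 is attained by an algorithm that is also 2-competitive under arbitrary oracle errors, with an additive constant depending on $n$ and $k$.*

*Proof.* The best of the three algorithms is $\rho$-good with $\rho\le1$. If it is MTF, we are done. Otherwise, run it as long as all reports so far are correct for some continuation of the input, and switch to MTF permanently when this fails.

Before the switch, the algorithm behaves as on a correctly predicted input. Each completed phase $\varphi$ therefore costs at most $2\,\mathrm{opt}(\varphi)$, and the cost of the interrupted phase is bounded in terms of $n$ and $k$. MTF is 1-good on the remainder. □

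## Lower Bounds

Both lower bounds use a random input of $M$ rounds. If every deterministic algorithm pays at least $Mu-O(1)$ in expectation, and the optimum pays at most $Mv+O(1)$, then letting $M\to\infty$ gives $c_{\rm rand}\ge u/v$. The offline algorithm reaches its preferred initial list at a cost independent of $M$, and keeps unused elements at the end.

### Blocks

We describe inputs by words. Each letter $x$ stands for its own *block* of $w_x$ elements in a fixed order. The *expansion* of a word $\tau$ replaces every occurrence of a letter by requests to the elements of its block, in that order.

Let $B(\tau)$ be the sum of $w_x(w_x+1)/2$ over all occurrences of letters $x$ in $\tau$. The *weighted cost* of a schedule for $\tau$ is the sum, over pairs of letters $\{x,y\}$, of $w_xw_y$ times the cost of the pair. By keeping the blocks contiguous, we turn a schedule of weighted cost $C$ into a schedule for the expansion of cost $B(\tau)+C$.

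For the converse, let $\sigma$ be the expansion of $\tau$ with $q$ extra *padding* requests inserted anywhere, and fix a schedule for $\sigma$. Choose one representative from each block, uniformly and independently. Record the order of the representatives initially and at every non-padding request to one of them. The result is a schedule for $\tau$, which we call the *sample*.

**Lemma 0.10.** *The schedule for $\sigma$ costs at least $q+B(\tau)$ plus the expected weighted cost of the sample.*

*Proof.* Every request costs one unit in addition to the pair costs. By Observation 0.3, each pair inside block $x$ pays at least 1 during each occurrence of $x$. These payments give $q+B(\tau)$.

A pair from different blocks $x,y$ is sampled with probability $1/(w_xw_y)$. Its cost in the sample is at most its true cost, since omitting time steps creates no swaps or misses. □

### Next-Arrival Predictions

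**Theorem 0.11.** *We have $c_{\rm rand}(n,1)\ge13/12-O(1/n)$.*

*Proof.* Use three blocks of size $m=\lfloor n/3\rfloor$. We maintain a reference order of the blocks, and in each round we name them so that this order is $xyz$. The round is chosen uniformly from the following table. The symbol $\circ$ denotes $m$ padding requests to the element requested just before it.

| Type | Requests | New reference order | Offline schedule | Weighted cost |
|---|---|---|---|---|
| I | $z\,y\,y\,z\,z$ | $zyx$ | $yzx$, then $zyx$ | $4m^2$ |
| II | $z\,y\circ z\,z\,x\,x$ | $xzy$ | $zxy$, then $xzy$ | $5m^2$ |
| III | $z\,y\circ z\circ x\,x\,y\,y$ | $yxz$ | $xyz$, then $yxz$ | $6m^2$ |

After the final round, request the last block of the reference order once more.

The offline schedule starts from $xyz$. It uses its second list for the last two letters of the round, and its first list for all earlier letters. It serves each $\circ$ at cost $O(m)$ by moving the repeated element to the front and back. A round has six letters on average, contributing $3m^2+O(m)$ to $B(\tau)$. The expected offline cost is therefore $8m^2+O(m)$ per round.

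Fix a deterministic online algorithm and the representatives. Divide the input into slots of $m$ requests, numbered from the start of the round. In all three types, the first requests to $y,z,x$ after slot 1 occupy slots $2,4,6$, respectively. (In type I, slot 6 is the slot following the round.) Hence the sample's list at the first letter of the round is independent of the type. This list violates at least one of the three conditions
$$x\text{ is ahead of }y,\qquad y\text{ is ahead of }z,\qquad z\text{ is ahead of }x.$$

Define the *charge* of a pair in a round as its cost in the sample, plus 1 if it initially disagrees with the old reference order, minus 1 if it finally disagrees with the new one. The adjustments telescope over the rounds.

The added unit lets us assume that the pair starts in the reference order. Its last request in the round always goes to the letter that leads in the new reference order. So if a unit is subtracted, that request is a miss or is followed by a swap. The charge is thus at least the cost incurred through the pair's second-to-last request.

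Write $\ell{:}u$ to mean that $\ell$ is ahead and the pair then receives the requests $u$. As in Observation 0.3, the pair pays at least the largest number of disjoint adjacent pairs of unequal letters in the word $\ell u$. This gives the fourth column below.

If the pair violates its condition, it has already paid 1 at the first letter of the round: a swap for $\{x,y\}$ or $\{y,z\}$, and a miss for $\{z,x\}$. Applying the same count to the later requests gives the last column.

| Type | Pair | Requests | Charge at least | After a violation | Charge at least |
|---|---|---|---|---|---|
| I | $x,y$ | $x{:}y$ | 1 | | |
| I | $y,z$ | $y{:}zyyz$ | 2 | $z{:}yyz$ | $1+2$ |
| I | $z,x$ | $x{:}zz$ | 1 | $x{:}z$ | $1+1$ |
| II | $x,y$ | $x{:}yx$ | 1 | $y{:}yx$ | $1+1$ |
| II | $y,z$ | $y{:}zyz$ | 2 | | |
| II | $z,x$ | $x{:}zzzx$ | 2 | $x{:}zzx$ | $1+2$ |
| III | $x,y$ | $x{:}yxxy$ | 2 | $y{:}yxxy$ | $1+2$ |
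| III | $y,z$ | $y{:}zyzy$ | 2 | $z{:}yzy$ | $1+2$ |
| III | $z,x$ | $x{:}zzx$ | 2 | | |

The fourth column sums to 4, 5 and 6 for the three types. Whichever condition is violated, it adds 1 in two of the types. The expected total charge is therefore at least $5+2/3$. By Lemma 0.10, the algorithm's expected cost is at least $M(8+2/3)m^2-3m^2$. Since $(8+2/3)/8=13/12$, the theorem follows. □

### Predictions of Many Arrivals

The rest of this section proves our main result.

**Theorem 0.12.** *For all $n\ge32$ and $k\ge1$,*
$$c_{\rm rand}(n,k)\ge1+\Omega\left(\frac1{\log(2+k/n)+k/n^2}\right).$$

**Couples.** Let $D\ge3$ and $h\ge1$ be integers, chosen later. For $0\le i\le D$, *couple* $i$ consists of two letters $a_i,b_i$, each of block size $m_i=2^{D-i}h$. The couple is *up* if $a_i$ is ahead of $b_i$, and *down* otherwise. A change from down to up is a *rise*, and the opposite change is a *fall*.

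**Visits and twists.** A *visit* to couple $i$ is the word $V_i=(a_ib_i)^4$. For $i\neq j$, the word $V_i\bowtie V_j$ is $V_iV_j$ with the two letters at the boundary exchanged:
$$\cdots a_i\,b_i\,a_i\ \underline{a_j}\ b_i\ b_j\,a_j\,b_j\cdots .$$
We call this a *twist from $i$ to $j$*. Its *moment* is the time of the underlined request. The twist is *broken* in a schedule if, at its moment, couple $i$ is up and couple $j$ is down.

**A round.** Each round has a hidden bit $\theta\in\{\text{up},\text{down}\}$. Let $p=a_D$ if $\theta$ is up, and $p=b_D$ otherwise. Define
$$W_D=(a_Db_D)^2\,p\,(a_Db_D)^2,\qquad W_i=\big((V_i\bowtie V_{i+1}\bowtie V_i)\,W_{i+1}\big)^4\quad(0\le i<D).$$
The word of the round is
$$\tau=b_0V_0\,V_1\cdots V_D\ \ (V_1\bowtie V_0)\ \ W_0\ \ V_D\cdots V_1\,V_0a_0 .$$
We also regard $b_0V_0$, $V_0a_0$ and each copy of $W_D$ as visits. The middle letter of a copy of $W_D$ is a *probe*. It *fails* if couple $D$ is not in state $\theta$ at that time. The twist $V_1\bowtie V_0$ before $W_0$ is the *opening twist*. Only the probes depend on $\theta$.

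**The base cost.** Apart from probes, the requests to a couple $i\ge1$ form a word $(a_ib_i)^{F_i}$. The requests to couple 0 form a word $(b_0a_0)^{F_0}$. We call the repeated two-letter words *factors*.

A *handover* from $i$ to $j\neq i$ consists of a visit to $i$ and a later visit to $j$ in the same round, with no visit to either couple between them. Every twist is a handover. Let
$$Q=\sum_{i=0}^D F_im_i^2+\sum_{\text{handovers }i\to j}4m_im_j+\sum_{\text{twists }i\to j}m_im_j .$$
Neither $Q$ nor $B(\tau)$ depends on $\theta$. We first show that $Q$ is attainable when $\theta$ is known.

**Lemma 0.13.** *For either value of $\theta$, there is a schedule for $\tau$ of weighted cost $Q$ that starts in the list $b_0a_0\,a_1b_1\cdots a_Db_D$ and ends in the list $a_0b_0\,b_1a_1\cdots b_Da_D$. In this schedule, couple $D$ is at the front throughout each copy of $W_D$.*

*Proof.* Each couple changes state exactly once, between the two requests of a factor. It does so in its first factor if its initial state differs from $\theta$, and in its last factor otherwise. That factor costs one swap and no miss. Every other factor costs one miss. All couples are in state $\theta$ at all twists and probes, so the pair $\{a_i,b_i\}$ pays exactly $F_i$.

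At the start of each visit, move the visited couple to the front. Then couple $j$ passes couple $i$ once per handover from $i$ to $j$, using four swaps.

At a twist from $i$ to $j$, carry out this move in stages. First bring couple $j$ directly behind couple $i$, which is at the front. Then pass through the following lists, serving the exchanged requests $a_j,b_i$ in the middle one:
$$\begin{aligned}
\theta=\text{up}:&\quad a_ib_ia_jb_j\ \to\ a_ja_ib_ib_j\ \to\ a_jb_ja_ib_i,\\
\theta=\text{down}:&\quad b_ia_ib_ja_j\ \to\ b_ib_ja_ja_i\ \to\ b_ja_jb_ia_i.
\end{aligned}$$
Each of the four pairs between the two couples still swaps once. The pair $\{b_i,a_j\}$ also pays for one miss. There are no other misses between different couples, so the weighted cost is $Q$. The closing visits leave the couples in the order $0,\dots,D$. □

Define the *excess* of a schedule in a round as
$$X=\sum_{\text{broken twists }i\to j}m_im_j+m_D^2\cdot\#\{\text{failed probes}\}+m_0^2\cdot\#\{\text{falls of }0\}+\sum_{i\ge1}m_i^2\cdot\#\{\text{rises of }i\}.$$

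**Lemma 0.14.** *Every schedule for $\tau$, from any initial list, has weighted cost at least $Q+X$.*

*Proof.* For $i\ge1$, every factor $a_ib_i$ contains a miss or a fall. Rises and failed probes are paid in addition to these. Likewise, every factor $b_0a_0$ contains a miss or a rise, and falls of couple 0 are paid in addition. This accounts for the pairs within couples.

Now consider a handover from $i$ to $j$, a letter $x$ of couple $i$, and a letter $y$ of couple $j$. Their *window* runs from the second-to-last $x$ of the earlier visit to the second $y$ of the later visit. Different windows of the same pair are disjoint, because a visit contains each of its letters at least four times.

In its window, the pair receives the requests $xxyy$ and pays at least 1. The only exception is the pair $\{b_i,a_j\}$ in a twist, which receives $xyxy$ and pays at least 2. These payments give the remaining terms of $Q$.

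It remains to find one more payment at each broken twist. Suppose that a window $xxyy$ costs exactly 1. Without a swap it would contain two misses, so it has one swap and no miss. Thus $x$ is ahead from the first $x$ through the second, and $y$ is ahead at the first $y$.

The moment of a twist is the first $a_j$ of its visit, and it lies between the last two requests of the earlier visit to $b_i$. Suppose that the windows of $\{a_i,a_j\}$ and $\{b_i,b_j\}$ both cost 1. Then at this moment $a_j$ is ahead of $a_i$, and $b_i$ is ahead of $b_j$. If couple $i$ is up, the four letters are in the order $a_j,a_i,b_i,b_j$, so couple $j$ is up as well. Hence at a broken twist one of these two windows costs at least 2. □

Call a couple *wrong* if its state differs from $\theta$. A *correction* is a change of its state to $\theta$. The *$i$-penalty* of a time span is the sum of:

- $m_j^2$ for each correction of a couple $j\ge i$;
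- $m_jm_{j+1}$ for each broken twist between couples $j$ and $j+1$, in either direction, with $j\ge i$;
- $m_D^2$ for each failed probe.

The next lemma shows that a mistake does not become cheaper when it is passed to smaller blocks.

**Lemma 0.15.** *Suppose that couple $i$ is wrong at a time $t$ preceding a copy of $W_i$ in the same round. Then the span after $t$, through the end of that copy, has $i$-penalty at least $m_i^2$.*

*Proof.* We use downward induction on $i$. If couple $i$ is corrected in the span, we are done. So assume that it stays wrong. For $i=D$, the probe then fails.

For $i<D$, consider one of the four repetitions of $(V_i\bowtie V_{i+1}\bowtie V_i)\,W_{i+1}$. If couple $i$ is up, take its twist from $i$ to $i+1$. If couple $i$ is down, take its twist from $i+1$ to $i$.

If this twist is broken, it contributes $m_im_{i+1}\ge m_{i+1}^2$. Otherwise couple $i+1$ is wrong at its moment, and by induction the rest of the repetition contributes at least $m_{i+1}^2$. The four repetitions are disjoint, so together they contribute at least $4m_{i+1}^2=m_i^2$. □

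**Lemma 0.16.** *For every list $L$ of the letters, there is a value of $\theta$ such that every schedule holding $L$ at the moment of the opening twist has $X\ge m_0^2/4$.*

*Proof.* At least one of the following cases applies to $L$.

- *Couple 1 is up and couple 0 is down.* The opening twist is broken, so $X\ge m_0m_1=m_0^2/2$ for either $\theta$.
- *Couple 1 is down.* Take $\theta=\text{up}$. Corrections are then rises, so $X$ is at least the 1-penalty of the round. Lemma 0.15, applied to the first copy of $W_1$, gives $X\ge m_1^2=m_0^2/4$.
- *Couple 0 is up.* Take $\theta=\text{down}$. Corrections are then falls, and Lemma 0.15 gives a 0-penalty of at least $m_0^2$. In the round, the falls of a couple exceed its rises by at most one. Therefore $X\ge m_0^2-\sum_{i\ge1}m_i^2\ge2m_0^2/3$. □

Finally, we bound the cost of a round.

**Lemma 0.17.** *We have $Q+B(\tau)\le288(D+1)m_0^2$.*

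*Proof.* There are $4^i$ copies of $W_i$, so couple $i$ has at most $3+9\cdot4^i\le12\cdot4^i$ visits. We charge each visit at most $5m_i^2$ for the term $F_im_i^2$, and at most $9m_i^2$ for $B(\tau)$.

For each $j>i$, the visit belongs to at most two handovers with couple $j$. Including twists, these contribute at most $10m_i\sum_{j>i}m_j\le10m_i^2$. In total, couple $i$ is charged at most $12\cdot4^i\cdot24m_i^2=288m_0^2$. □

*Proof of Theorem 0.12.* Choose
$$D=\max\big\{3,\ \min\{\lceil\log(k/n)\rceil,\ \lfloor\log n\rfloor-2\}\big\},\qquad h=\lfloor n/2^{D+2}\rfloor .$$
Since $n\ge32$, we have $h\ge1$ and $n/8\le m_0\le n/4$. The blocks use fewer than $4m_0\le n$ elements.

The input consists of $M$ expanded rounds with independent uniform bits $\theta$. After each round we exchange the names $a_i$ and $b_i$ for every $i$, so that the schedules of Lemma 0.13 can be concatenated. Just before the first probe of each round we insert padding: each of the $2h$ elements of couple $D$ is requested $k$ times in a row.

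In the offline schedule, these elements occupy the first $2h$ positions when the padding begins. Moving each of them to the front and back takes fewer than $4h^2\le m_0^2/16$ swaps in total. The offline cost of a round is therefore at most
$$U=Q+B(\tau)+2hk+m_0^2/16 .$$

Now fix a deterministic online algorithm, the representatives, a round, and the bits of all other rounds. Changing the bit of this round changes only its probes. It does not affect any arrival time of an element outside couple $D$. Before the padding begins, the next $k$ arrivals of an element of couple $D$ all come before the first probe. So the algorithm receives the same information for both values of $\theta$ until after the opening twist.

The sample's list at the moment of that twist is thus independent of $\theta$. By Lemma 0.16 and $X\ge0$, we get $\mathbb E[X]\ge m_0^2/8$. By Lemmas 0.10 and 0.14, the expected online cost per round is at least
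$$Q+B(\tau)+2hk+m_0^2/8=U+m_0^2/16 .$$
Lemma 0.17 now gives
$$c_{\rm rand}(n,k)\ge1+\frac{1}{16\,\big(289(D+1)+2hk/m_0^2\big)} .$$

We have $D=O(\log(2+k/n))$. If $2^D\ge k/n$, then $hk/m_0^2=k/(2^Dm_0)\le8$. Otherwise $D=\lfloor\log n\rfloor-2$, so $h=1$ and $hk/m_0^2\le64k/n^2$. In both cases the denominator is $O(\log(2+k/n)+k/n^2)$. □

**Remark 0.18.** The proof is unchanged if the algorithm also knows all arrival times of all elements outside couple $D$. For $k\ge n^2$ we have $h=1$, so only two elements are uncertain.

It is also unchanged if each request additionally reveals the whole input up to the next request to the same element, as in the strong per-request oracle of Jiang, Panigrahi, and Sun (2020). The reason is that every block is requested between the opening twist and the first probe.

## Discussion and Open Problems

A correct prediction of the list gives ratio $1+\epsilon$, whereas correct next-arrival times leave a constant gap. We determined, up to a constant factor, how the gap shrinks as more arrivals are predicted. On long lists the decrease is only logarithmic until $k$ reaches about $n^2\log n$. The choice of oracle made by Azar, Lewkowicz, and Suriyanarayana therefore matters: their guarantee cannot be transferred to the standard oracle of caching. Several questions remain.

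- What is the best ratio for $k=1$ on long lists? For randomized algorithms it lies between $13/12$ and 1.6.
- Our algorithm solves offline subproblems exactly. Can its guarantee be achieved in time proportional to the access cost?
- Corollary 0.9 abandons the oracle at the first detected error. How does the optimal ratio depend on the size of the errors?
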